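# Rosenthal-type inequalities with leading coefficient one and the smoothness of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Rosenthal-type bound on $\mathsf E\|\sum X_i\|^t$ with $t>2$, the coefficient of $\sum\mathsf E\|X_i\|^t$ is at least 1. For independent zero-mean summands in a separable Banach space of dimension at least 2, the value 1 is shown to be possible if and only if the space has type 2 and the modulus of smoothness of its given norm is $O(\tau^{t-2})$. For $t=4$ this characterizes 2-smooth norms. For martingales in a 2-smooth space with nonrandom bounds on the conditional second moments, the value 1 is possible if and only if $t\le3$. For such martingales and $t>4$, the exact heavy-tail asymptotics of the largest excess of $\mathsf E\|\sum X_i\|^t$ over $\sum\mathsf E\|X_i\|^t$ is found; it is the same in all 2-smooth spaces. In Hilbert spaces the largest excess is also found asymptotically for $3<t<4$, and exactly for $t=4$. An application to maximal inequalities is given.

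## 1. Introduction, summary, and discussion

Let $\mathfrak X\ne\{0\}$ be a real separable Banach space, and let $(S_i)_{i=0}^n$ be an $\mathfrak X$-valued martingale with respect to $(\mathcal F_i)$, starting at $S_0=0$. Write $\mathsf E_i:=\mathsf E(\cdot|\mathcal F_i)$. As in Pinelis [11], the differences $X_i:=S_i-S_{i-1}$ are required throughout to obey
$$\mathsf E_{i-1}\|X_i\|^2\le b_i^2\quad\text{a.s.}\tag{1}$$
with nonrandom $b_i>0$. Fix a real $t>2$ and put
$$q:=t-2,\qquad A_n^{(s)}:=\sum_{i=1}^n\mathsf E\|X_i\|^s,\qquad B_n:=\Big(\sum_{i=1}^nb_i^2\Big)^{1/2}.$$
The subject of [11] is bounds of Rosenthal's [14] type,
$$\mathsf E\|S_n\|^t\le C_AA_n^{(t)}+C_BB_n^t,\tag{2}$$
in 2-smooth spaces. These are the spaces that are $(2,D)$-smooth for some $D$, meaning that
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2\quad\text{for all }x,y\in\mathfrak X.\tag{3}$$

It is observed in [11] that $C_A\ge1$ is necessary, and $C_A=1$ is reached there when $\mathfrak X$ is a Hilbert space and $t\le3$. If $D>1$ or $t>3$, the coefficient obtained there exceeds 1. This suggests a question. *For which spaces and exponents can one take $C_A=1$? When one cannot, how large can the excess $\mathsf E\|S_n\|^t-A_n^{(t)}$ be?*

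To treat all spaces at once, let $V_n$ be the least number $V\ge B_n$ such that
$$\mathsf E_k\|S_n-S_k\|^2\le V^2\quad\text{a.s. for }k=0,\dots,n.$$
Every martingale in a $(2,D)$-smooth space satisfies $\mathsf E\|S_n\|^2\le D^2A_n^{(2)}$ [10, Section 2]. Applied conditionally, this gives $V_n\le DB_n$. In particular, $V_n=B_n$ in a Hilbert space. For independent summands with their natural filtration, $V_n^2=\max(B_n^2,\mathsf E\|S_n\|^2)$.

For $r>0$, define
$$\Delta_{\rm mart}(r):=\sup\big\{\mathsf E\|S_n\|^t-A_n^{(t)}\colon V_n\le1,\ A_n^{(t)}\le r\big\},$$
where $n$, the $b_i$, and the martingale all vary. Let $\Delta_{\rm ind}(r)$ be the same supremum over sums of independent zero-mean vectors. Let $\Delta_{\rm sym}(r)$ be the supremum over martingales for which each $X_i$ is conditionally symmetric given $\mathcal F_{i-1}$.

Recall the modulus of smoothness
$$\rho(\tau):=\sup\big\{\tfrac12\|x+\tau y\|+\tfrac12\|x-\tau y\|-1\colon\|x\|=\|y\|=1\big\},$$
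and for $r\ge1$ put
$$\Phi(r):=\max_{r^{-1/q}\le\tau\le1}\frac{\rho(\tau)}{\tau^q},\qquad
\gamma=\gamma_t:=\begin{cases}0,&2<t\le3,\\ 1-1/q,&3\le t\le4,\\ 1-2/q^2,&t\ge4.\end{cases}$$
Below, $C$ denotes positive constants depending only on $t$, and $a\asymp b$ means $a/C\le b\le Ca$.

**Theorem 1.** *Suppose that $\dim\mathfrak X\ge2$. Then for all $t>2$ and $r\ge1$*
$$\Delta_{\rm ind}(r)\asymp\Phi(r),\qquad
\Delta_{\rm sym}(r)\asymp\begin{cases}\Phi(r),&t\le4,\\ r\rho(r^{-2/q^2}),&t\ge4,\end{cases}\qquad
\Delta_{\rm mart}(r)\asymp r^{\gamma}.$$

The proofs are collected in Section 3.

For $t\ge4$ one has $\Phi(r)\asymp r\rho(r^{-1/q})$. Thus the excess for independent sums determines $\rho$ on $(0,1]$ up to a constant factor. For general martingales, the order of the excess does not depend on the space at all.

**Corollary 2.** *Suppose that $\dim\mathfrak X\ge2$.*

*(i) Inequality (2) holds with $C_A=1$ and some $C_B<\infty$ for all sums of independent zero-mean vectors in $\mathfrak X$ if and only if $\mathfrak X$ has type 2 and $\rho(\tau)=O(\tau^{t-2})$ as $\tau\downarrow0$.*

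*(ii) Suppose that $\mathfrak X$ has an equivalent 2-smooth norm. Then (2) holds with $C_A=1$ and some $C_B<\infty$ for all martingales satisfying (1) if and only if $t\le3$.*

The condition on $\rho$ in (i) always holds for $t\le3$ and never holds for $t>4$. Every threshold in between occurs already in the plane: in $\ell_p^2$ with $1\le p\le2$, the condition reads $t\le p+2$.

The condition $\rho(\tau)=O(\tau^2)$ is equivalent to (3) for some $D$ (see [1]), and it implies type 2. Hence *the given norm is 2-smooth if and only if there is a $C_B<\infty$ such that*
$$\mathsf E\Big\|\sum X_i\Big\|^4\le\sum\mathsf E\|X_i\|^4+C_B\Big(\sum\mathsf E\|X_i\|^2\Big)^2$$
*for all independent zero-mean $X_i$.* By comparison, Pisier's martingale characterization [13] detects 2-smoothness up to renorming. The Rosenthal-type inequalities of de Acosta [4] and Pinelis [10] contain unspecified constant factors, and they too survive renorming.

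On the real line, the exact bound for independent sums is now known for every $t>2$. This is due to Pinelis [12], Ivanisvili, and Chen et al. [3]; see [3] for the history. For $t\le4$ that bound is $A_n^{(t)}+\mathsf E|Z|^tB_n^t$, with $Z$ standard normal. Corollary 2 says exactly how far the coefficient 1 in it extends.

If $\mathfrak X$ is $(2,D)$-smooth, Theorem 1 gives
$$\mathsf E\|S_n\|^t\le A_n^{(t)}+CD^tB_n^t\qquad(2<t\le3),\tag{4}$$
whereas [11, (8)] has $C_A=(t-2+D^2)/(t-1)$.

The order $D^t$ in (4) is optimal. In $L^p[0,1]$ with $p\ge2$, where $D^2=p-1$, take
$$X_i=\varepsilon_if_i/\sqrt n,\tag{5}$$
with independent random signs $\varepsilon_i$ and the Rademacher functions $f_i$. Then $B_n=1$, $A_n^{(t)}\to0$, and the nonrandom quantity $\|S_n\|$ tends to $(\mathsf E|Z|^p)^{1/p}$, which is of order $D$. This also shows that the value $C_B=t-2+D^2$ printed in [11, (8)] is too small for large $D$. No result of [11] is used in the proofs below.

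For martingales, the order $r^\gamma$ can be refined to exact asymptotics. For $T\ge1$, let
$$\Delta^T(r):=\sup\big\{\mathsf E\|S_n\|^t-A_n^{(t)}\colon B_n\le1,\ V_n\le T,\ A_n^{(t)}\le r\big\}.$$
The restriction $V_n\le T$ is automatic in a $(2,T)$-smooth space. With $\mu:=1-1/q$ and $\nu:=(q-2)/q^2$, put
$$K_t:=\begin{cases}
t\Big(\dfrac{4-t}2\Big)^{1/q}\Big(\dfrac{2q}{t(4-t)}\Big)^{1/2},&3<t<4,\\[2mm]
2\sqrt2,&t=4,\\[1mm]
t\Big(\dfrac2t\Big)^{2/q^2}\dfrac{\mu^\mu\nu^\nu}{\gamma^\gamma},&t>4.\end{cases}$$
Note that $\mu+\nu=\gamma$ for $t>4$.

**Theorem 3.** *(i) Fix $t>4$ and $T\ge1$. Then, uniformly over all spaces $\mathfrak X$,*
$$\Delta^T(r)\sim K_tr^{\gamma}\quad\text{as }r\to\infty.\tag{6}$$

*(ii) If $\mathfrak X$ is a Hilbert space, then (6) also holds for $3<t<4$.*

*(iii) If $\mathfrak X$ is a Hilbert space and $t=4$, then $\Delta^T(r)=3+2\sqrt{2r}$ for all $r>0$. Thus one has the exact bound*
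$$\mathsf E\|S_n\|^4\le A_n^{(4)}+2\sqrt{2A_n^{(4)}}\,B_n^2+3B_n^4.\tag{7}$$

The case $\mathfrak X=\mathbb R$ is included in all three parts. For $t=4$ and $D=1$, the bound [11, (10)] is (7) with $2\sqrt3$ in place of $2\sqrt2$. For independent real summands, the middle term of (7) is absent. The martingales that approach equality in (7) are discrete versions of Émery's Azéma martingales [5].

The exponent $1-2/q^2$ arises from two consecutive jumps. A first jump of size $r^{1/q}$ has probability about $r^{-2/q}$. On this rare event, the martingale can afford a second jump that is $r^{2/q^2}$ times larger, and it can aim that jump in the direction of the first.

**Corollary 4.** *Suppose that $\mathfrak X$ is 2-smooth and $t>4$, or that $\mathfrak X$ is a Hilbert space and $t>3$. Let $C_B(\eta)$ be the least $C_B$ for which (2) holds with $C_A=1+\eta$ for all martingales satisfying (1). Then*
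$$C_B(\eta)\sim(1-\gamma)K_t^{1/(1-\gamma)}(\gamma/\eta)^{\gamma/(1-\gamma)}\quad\text{as }\eta\downarrow0.$$
*For $t=4$ in a Hilbert space, $C_B(\eta)=3+2/\eta$ for all $\eta>0$.*

The exponent $\gamma/(1-\gamma)$ equals $t-3$ for $3<t\le4$ and $(t-2)^2/2-1$ for $t\ge4$. In particular, the trade-off between the two coefficients in the bounds of [9, 11] is unavoidable for martingales once $t>3$.

For $3<t\le4$, the constant in (6) does depend on the space. Divide the martingale (5) by $\sqrt2$, and let $z$ be its final norm. Append one step $\xi S_n/z$, where $\xi$ is independent of the past and is as in (18) below, with $b^2=1/2$. This gives $\liminf_{r\to\infty}r^{-\gamma}\Delta^D(r)\ge2^{-1/q}tz$, which exceeds $K_t$ for large $p$ and $n$. I do not determine the constant for non-Hilbert spaces in this range of $t$.

## 2. Application to the maximum of the partial sums

Let $S_n^*:=\max_{k\le n}\|S_k\|$. Passing from $\|S_n\|$ to $S_n^*$ by Doob's inequality multiplies $C_A$ by $(t/(t-1))^t$. This loss can be avoided, because the results above require no smoothness.

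**Corollary 5.** *For any $\mathfrak X$, any $t>2$, and any martingale satisfying (1),*
$$\mathsf E(S_n^*)^t\le A_n^{(t)}+C\Big(V_n^t+\big(A_n^{(t)}\big)^{\gamma}V_n^{t(1-\gamma)}\Big).$$
*Moreover, (4) and Theorem 3(i) remain true with $S_n^*$ in place of $\|S_n\|$.*

Indeed, consider the martingale $\tilde S_i:=(S_{\min(k,i)})_{k=0}^n$ in $\mathfrak X^{n+1}$ with the maximum norm. Its differences have norms $\|X_i\|$, and $\|\tilde S_n\|=S_n^*$. Also, $\|\tilde S_n-\tilde S_j\|=\max_{k\ge j}\|S_k-S_j\|$, so that $\tilde V_n\le2V_n$ by Doob's inequality. The upper bounds now follow from Theorems 1 and 3(i), which are uniform in the space. The lower bound in (6) carries over because $S_n^*\ge\|S_n\|$.

For $t>3$, no bound of the form $A_n^{(t)}+C_BB_n^t$ holds for $\mathsf E(S_n^*)^t$, even with two independent symmetric real summands. Let $|X_1|=u\ge1$ with probability $u^{-2}$ and $X_1=0$ otherwise, and let $X_2=\pm1$. Then $B_2^2=2$, while
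$$\mathsf E(S_2^*)^t-A_2^{(t)}\ge\tfrac t2u^{t-3}-1\to\infty\quad\text{as }u\to\infty.$$

## 3. Proofs

In proving upper bounds we may assume that $\dim\mathfrak X\ge2$, since $\mathbb R$ embeds in the Euclidean plane. We use the following standard facts [8, Section 1.e]. The function $\rho$ is continuous and nondecreasing, and
$$(\sqrt2-1)\min(\tau,\tau^2)\le\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau,\tag{8}$$
with $\rho(\tau)=\sqrt{1+\tau^2}-1$ in a Hilbert space. By a result of Figiel [6] (see [8, Proposition 1.e.5]), there is an absolute constant $L\ge1$ such that
$$\rho(\lambda\tau)\le L\lambda^2\rho(\tau)\quad\text{for all }\lambda\ge1,\ \tau>0.\tag{9}$$

For $r\ge1$, put $w:=r^{(1-2/q)_+}$. By (8),
$$(\sqrt2-1)w\le\Phi(r)\le r^{(1-1/q)_+}.\tag{10}$$
By (9),
$$\max_{\delta\le\tau\le1}\rho(\tau)/\tau^q\asymp\rho(\delta)/\delta^q\quad\text{if }t\ge4\text{ and }0<\delta\le1.\tag{11}$$

**Lemma 1.** *Let $\|x\|=1$, and let $x^*\in\mathfrak X^*$ satisfy $\|x^*\|=x^*(x)=1$. Then for all $y\in\mathfrak X$*
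$$\|x+y\|^t\,I\{\|y\|\le1\}\le1+tx^*(y)+C\rho(\|y\|).\tag{12}$$
*Further, if $r\ge1$, $x\in\mathfrak X$ is arbitrary, $\mathsf EY=0$, and $\mathsf E\|Y\|^2\le1$, then*
$$\mathsf E\|x+Y\|^t\,I\{\|Y\|\le\|x\|\}\le\|x\|^t+C\Phi(r)\big(\|x\|^2+\|x\|^t/r\big).\tag{13}$$

*Proof.* Put $a:=\|x+y\|-1$. Then $|a|\le\|y\|$. Since $\|x-y\|\ge1-x^*(y)$, we also have $a\le x^*(y)+2\rho(\|y\|)$. If $\|y\|\le1$, then $(1+a)^t\le1+ta+C\|y\|^2$, and (12) follows from (8). If $\|y\|>1$, then (8) shows that the right-hand side of (12) is positive for large enough $C$.

For (13), let $u:=\|x\|$. If $u\le1$, the left-hand side is at most $2^tu^2$, and (10) suffices. If $u>1$, apply (12) to $x/u$ and $Y/u$. By (9), $\rho(\|Y\|/u)\le L(1+\|Y\|^2)\rho(1/u)$. So the left-hand side of (13) is at most $u^t+Cu^t\rho(1/u)$. Finally, the monotonicity of $\rho$ gives $\rho(\tau)\le\Phi(r)(\tau^q+1/r)$ for all $\tau\in(0,1]$. ∎

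The next lemma reduces the problem to steps that are much longer than the current position. The statistic $M$ in its proof is that of [2, Section 12], and the estimate of its tail is a variant of Hoffmann-Jørgensen's argument [7].

**Lemma 2.** *Suppose that $r\ge1$, $V_n\le1$, and $A_n^{(t)}\le r$. Let $J_i:=I\{\|X_i\|>2\|S_{i-1}\|\}$. Then*
$$\mathsf E(S_n^*)^q\le Cw\tag{14}$$
*and*
$$\mathsf E\|S_n\|^t\le\sum_i\mathsf E\|S_i\|^tJ_i+C\Phi(r).\tag{15}$$

*Proof.* Let $M:=\max_k\min(\|S_k\|,\|S_n-S_k\|)$. Take $u>0$, and let $j$ be the first time at which $\|S_j\|>u$. If $M>u$, then $j\le n$ and $\|S_n-S_k\|>u$ for some $k\ge j$. Therefore $\max_{k\ge j}\|S_k-S_j\|>u/2$. Doob's inequality, applied conditionally at time $j$, gives
$$\mathsf P(M>u)\le4u^{-2}\,\mathsf P(S_n^*>u).$$
Integrating, we get
$$\mathsf EM^s\le\frac{4s}{s-2}\,\mathsf E(S_n^*)^{s-2}\quad\text{for all }s>2.\tag{16}$$

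If $\|S_n\|>M$, let $i$ be the least index with $\|S_i\|>M$. By the definition of $M$,
$$\|S_{i-1}\|\le M\quad\text{and}\quad\|S_n-S_i\|\le M<\|S_i\|.\tag{17}$$
Hence $\|S_n\|\le2M+\max_i\|X_i\|$ in all cases. By (16) and Doob's inequality,
$$\mathsf E(S_n^*)^s\le c_s\big(A_n^{(s)}+\mathsf E(S_n^*)^{s-2}\big)\quad(s>2),$$
where $c_s$ depends only on $s$.

For $0<s\le2$ we have $\mathsf E(S_n^*)^s\le2^s$, which proves (14) when $q\le2$. When $q>2$, iterate the last display starting from $s=q$. This gives (14), because $A_n^{(s)}\le r^{(s-2)/q}\le w$ for $s\in[2,q]$, by Hölder's inequality.

If $\|S_n\|>4M$, then (17) gives $\|X_i\|>2M$, so that $J_i=1$. Thus
$$\|S_n\|^t\le(4M)^t+\sum_iJ_i\|S_n\|^t\,I\{\|S_n-S_i\|\le\|S_i\|\}.$$
By (16), (14), and (10), $\mathsf EM^t\le C\Phi(r)$. To the $i$th summand apply (13) conditionally on $\mathcal F_i$, with $x=S_i$ and $Y=S_n-S_i$. Since $\|S_i\|J_i\le\frac32\|X_i\|$, the error terms add up to at most $C\Phi(r)(A_n^{(2)}+A_n^{(t)}/r)\le2C\Phi(r)$. ∎

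**Lemma 3.** *Let $\mathfrak X=\mathbb R$ and $t>3$. Then $\liminf_{r\to\infty}r^{-\gamma}\Delta_{\rm mart}(r)\ge K_t$. If $t=4$, then moreover $\Delta_{\rm mart}(r)\ge3+2\sqrt{2r}$ for all $r>0$.*

*Proof.* In all cases take $b_i^2=1/n$, so that $V_n=B_n=1$.

*The case $t=4$.* Let $\beta>0$. Given the past, let $X_i$ have mean zero and take as its values the two roots of
$$x^2=1/n+\beta S_{i-1}x.$$
The roots have opposite signs, so this is possible. The equation is a discrete form of the structure equation in [5]. It gives
$$\mathsf E_{i-1}X_i^2=\frac1n,\qquad\mathsf E_{i-1}X_i^3=\frac{\beta S_{i-1}}n,\qquad\mathsf E_{i-1}X_i^4=\frac1{n^2}+\frac{\beta^2S_{i-1}^2}n.$$
With $W:=\frac1n\sum_i\mathsf ES_{i-1}^2=\frac{n-1}{2n}$, it follows that
$$A_n^{(4)}=1/n+\beta^2W,\qquad\mathsf ES_n^4-A_n^{(4)}=(6+4\beta)W.$$
For large $n$ choose $\beta$ so that $A_n^{(4)}=r$, and let $n\to\infty$.

*A one-step estimate.* Let $y\ge b>0$, and let $\xi$ be the zero-mean random variable with values $y$ and $-b^2/y$. Then $\mathsf E\xi^2=b^2$ and $\mathsf E|\xi|^t\le b^2y^q$. For $z\ge0$,
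$$(z+y)^t\ge z^t+tz^{t-1}y+tzy^{t-1}+y^t.$$
Indeed, the two sides agree to first order at $y=0$, and their second derivatives in $y$ are ordered by the convexity of $u\mapsto u^{t-2}$. Since also $|z+\xi|^t\ge z^t+tz^{t-1}\xi$, we obtain
$$\mathsf E|z+\xi|^t-z^t-\mathsf E|\xi|^t\ge\frac{tb^2zy^{t-1}}{b^2+y^2}-\Big(\frac{b^2}y\Big)^t.\tag{18}$$

*The construction for $t\ne4$.* Fix $n\ge3$. Take $\kappa\ge1/\sqrt2$ and $\beta>n$. For $1\le k\le n-2$, put $s_k:=1-k/n$ and $x_k:=\kappa\sqrt{s_k}$, so that $nx_k^2\ge1$. Define the martingale as follows.

- While all earlier differences are zero and $k\le n-2$, let $X_k=\pm x_k$ with probability $1/(2nx_k^2)$ each, and $X_k=0$ otherwise. If no jump occurs by time $n-2$, let $X_{n-1}=X_n=0$.
- If the first nonzero difference is $X_k=\varepsilon x_k$ with $\varepsilon=\pm1$, let $\varepsilon X_{k+1},\dots,\varepsilon X_n$ be conditionally independent copies of $\xi$, with $b^2=1/n$ and $y=\beta x_k$.

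The first jump occurs at time $k$ with probability
$$\pi_k:=\frac1{nx_k^2}\prod_{j<k}\Big(1-\frac1{nx_j^2}\Big).$$
After it, $\varepsilon S_i\ge x_k-1/y\ge x_k(1-n/\beta)$. So, by (18), each later step contributes at least $(1-o(1))t\beta^{q-1}x_k^q/n$ to the conditional excess. Here $o(1)$ refers to $\beta\to\infty$ with $n$ fixed, and it is uniform in $\kappa$. Steps taken from the origin contribute zero. With $W:=\sum_k\pi_ks_kx_k^q$, we get
$$A_n^{(t)}\le\sum_k\pi_kx_k^t+\beta^qW,\qquad
\mathsf E|S_n|^t-A_n^{(t)}\ge(1-o(1))\,t\,(\beta^qW)^\mu W^{1/q}.\tag{19}$$

*The case $t>4$.* Let $\theta_n:=\frac1n\sum_{k\le n-2}s_k^{q/2}$. Then $\sum_k\pi_kx_k^t\le\theta_n\kappa^q$, and $W\sim\theta_n\kappa^{q-2}$ as $\kappa\to\infty$. Define $\kappa$ and $\beta$ by
$$\theta_n\kappa^q=\nu r/\gamma,\qquad\beta^qW=\mu r/\gamma.$$
Then $A_n^{(t)}\le r$, and both $\kappa$ and $\beta$ tend to infinity with $r$. By (19), the lower limit in question is at least $t\theta_n^{2/q^2}\mu^\mu\nu^\nu/\gamma^\gamma$. As $n\to\infty$, $\theta_n\to2/t$.

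*The case $3<t<4$.* Let
$$H:=\max_{\kappa>0}\frac{\kappa^q}{1+t\kappa^2/2}.\tag{20}$$
The maximum is attained at $\kappa^2=2q/(4-q^2)>1/2$, and $tH^{1/q}=K_t$. Fix this $\kappa$, and define $\beta$ by $\beta^qW=r-\sum_k\pi_kx_k^t$. By (19), the lower limit is at least $tW^{1/q}$.

If $n\to\infty$ and $s_k\to s>0$, the product in $\pi_k$ tends to $s^{1/\kappa^2}$. By bounded convergence,
$$W\to\kappa^{q-2}\int_0^1s^{q/2+1/\kappa^2}\,ds=H.\qquad∎$$

**Proof of Theorem 1.** *Upper bounds.* We estimate the sum in (15).

For independent summands, apply (13) conditionally on $X_i$, with $x=X_i$ and $Y=S_{i-1}$. The sum is then at most $A_n^{(t)}+C\Phi(r)$, as required.

Let $\omega:=\rho$ in the conditionally symmetric case, and $\omega(\tau):=\tau$ in the general case. In both cases,
$$\mathsf E\|S_i\|^tJ_i\le\mathsf E\|X_i\|^t+C\,\mathsf E\|X_i\|^t\,\omega\big(\|S_{i-1}\|/\|X_i\|\big)J_i.\tag{21}$$
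In the general case this follows from the triangle inequality. In the symmetric case, $(S_{i-1},X_i)$ and $(S_{i-1},-X_i)$ have the same law. So it suffices to average (12) over $y=\pm S_{i-1}/\|X_i\|$, with $x=X_i/\|X_i\|$.

Put $\delta:=(w/r)^{1/q}$ and $\Psi:=\max_{\delta\le\tau\le1}\omega(\tau)/\tau^q$. Then $\omega(\tau)\le\Psi\cdot(\delta^q+\tau^q)$ on $[0,1]$. By (1) and (14), the error terms in (21) add up to at most
$$C\Psi\cdot\Big(\delta^qr+\sum_ib_i^2\,\mathsf E\|S_{i-1}\|^q\Big)\le Cw\Psi.$$
Thus the excess is at most $C(w\Psi+\Phi(r))$.

Now $\delta=r^{-1/q}$ for $t\le4$, and $\delta=r^{-2/q^2}\ge r^{-1/q}$ for $t\ge4$. If $\omega=\rho$ and $t\le4$, then $w\Psi=\Phi(r)$. If $\omega=\rho$ and $t\ge4$, then (11) bounds both $w\Psi$ and $\Phi(r)$ by $Cr\rho(\delta)$. If $\omega(\tau)=\tau$, then $w\Psi=r^\gamma$, and $\Phi(r)\le r^\gamma$ by (10).

*Lower bounds.* Take unit vectors $x$ and $y$. Two independent symmetric summands with values $\pm x/\sqrt2$ show that all three suprema are at least $c_0:=2^{q/2}-2^{-q/2}>0$. Together with Lemma 3, this gives the lower bound on $\Delta_{\rm mart}$.

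Next, take $u\ge1$ and $\tau\in(0,1]$. Let $2X_1=\pm uy$ with probability $u^{-2}/2$ each, and $X_1=0$ otherwise. If $X_1\ne0$, let $2X_2=\pm ux/\tau$ with conditional probability $\tau^2u^{-2}/2$ each. In all other cases let $X_2=0$. This martingale is conditionally symmetric, with $b_1=b_2=1/2$ and $V_2\le1$. Direct calculation gives
$$2^tA_2^{(t)}=u^q+u^{q-2}\tau^{-q}$$
and
$$2^t\big(\mathsf E\|S_2\|^t-A_2^{(t)}\big)=u^{q-2}\Big[\tau^{-q}\Big(\frac{\|x+\tau y\|^t+\|x-\tau y\|^t}2-1\Big)-\tau^2\Big].$$
By convexity, the supremum of the last expression over $x$ and $y$ is at least $u^{q-2}(t\rho(\tau)\tau^{-q}-1)$.

If $u=1$, the summands are independent, and $A_2^{(t)}\le r$ whenever $\tau\ge r^{-1/q}$. So both $\Delta_{\rm ind}(r)$ and $\Delta_{\rm sym}(r)$ are at least
$$\max\big(c_0,\,2^{-t}(t\Phi(r)-1)\big)\ge\Phi(r)/C.$$

For $t\ge4$, take instead $u=r^{1/q}$ and $\tau=r^{-2/q^2}$. Then $A_2^{(t)}=2^{1-t}r$, and by (8)
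$$2^t\Delta_{\rm sym}(r)\ge r\big(t\rho(\tau)-\tau^q\big)\ge(t-1-\sqrt2)\,r\rho(\tau).\qquad∎$$

**Proof of Corollary 2.** Suppose that (2) holds with $C_A=1$ in one of the two classes. Since $B_n\le V_n$, the corresponding supremum $\Delta$ is bounded in $r$. Conversely, suppose that $\Delta$ is bounded and that $V_n\le TB_n$ throughout the class, for some $T$. Then (2) holds with $C_A=1$ by homogeneity.

Such a $T$ exists for independent sums if $\mathfrak X$ has type 2, and for martingales if $\mathfrak X$ has an equivalent 2-smooth norm. By Theorem 1, $\Delta_{\rm ind}$ is bounded exactly when $\rho(\tau)=O(\tau^q)$, and $\Delta_{\rm mart}$ is bounded exactly when $t\le3$.

Finally, (2) for $X_i=\varepsilon_ix_i$ with nonrandom $x_i$ implies type 2, because in that case $A_n^{(t)}\le B_n^t$. ∎

**Proof of Theorem 3.** All the lower bounds follow from Lemma 3, since $\mathfrak X$ contains a line.

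For the upper bounds in (i) and (ii), apply (15) to $(S_i/T)$, and use $(1+\tau)^t\le1+t\tau+C\tau^2$ on $[0,1]$. This gives
$$\mathsf E\|S_n\|^t-A_n^{(t)}\le t\Sigma_1+C\Sigma_2+CT^t\Phi(r),\qquad
\Sigma_j:=\sum_i\mathsf E\|X_i\|^{t-j}\|S_{i-1}\|^jJ_i.\tag{22}$$
The $O$- and $o$-terms below refer to $r\to\infty$ and depend only on $t$ and $T$. In sums over $i$, Hölder's inequality is applied with the weights $\|X_i\|^2$.

*(i)* Here $q>2$. Let $W:=\sum_ib_i^2\,\mathsf E\|S_{i-1}\|^q$, so that $W=O(w)$ by (14). Then
$$\Sigma_2\le r^{1-2/q}W^{2/q}=O(r^{1-4/q^2})\quad\text{and}\quad\Phi(r)\le r^{1-1/q}.$$
Both are $o(r^\gamma)$.

Put $h:=r^{(q+1)/q^2}$. Write $A_n^{(t)}=A'+A''$, where $A'$ is the contribution of the events $\{\|X_i\|\le h\}$. By the Cauchy–Schwarz inequality, these events contribute to $\Sigma_1$ at most
$$\Big(\sum_i\mathsf E\|X_i\|^2\|S_{i-1}\|^2\Big)^{1/2}(h^{q-2}A')^{1/2}\le Tr^{1-(q+2)/(2q^2)}=o(r^\gamma).$$
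Hölder's inequality on the complementary events therefore yields
$$\Sigma_1\le(A'')^\mu W^{1/q}+o(r^\gamma).\tag{23}$$

To estimate $W$ precisely, note that $A_n^{(q)}\le w$, and that $V_m\le V_n$ for $m\le n$ by Jensen's inequality. Theorem 1, with $(q,w)$ in place of $(t,r)$, gives
$$\mathsf E\|S_{i-1}\|^q\le A_{i-1}^{(q)}+O(w^{\gamma_q}),$$
where $\gamma_q<1$. With $s_k:=\sum_{i>k}b_i^2$, it follows that
$$W\le\sum_ks_k\,\mathsf E\|X_k\|^q+o(w).$$

The events $\{\|X_k\|>h\}$ contribute at most $r/h^2=o(w)$ to this sum. By Hölder's inequality, the rest is at most
$$(A')^{1-2/q}\Big(\sum_kb_k^2s_k^{q/2}\Big)^{2/q}\le(A')^{1-2/q}(2/t)^{2/q}.$$
The last step compares a lower Riemann sum with $\int_0^1s^{q/2}\,ds$, a device taken from [11].

By (22) and (23), the excess is at most
$$t(2/t)^{2/q^2}(A'')^\mu(A')^\nu+o(r^\gamma).$$
Subject to $A'+A''\le r$, the maximum of the main term is $K_tr^\gamma$.

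*(ii)* Here $1<q<2$, and we may take $T=1$. Since $\rho(\tau)\le\tau^2/2$, we have $\Phi(r)\le1/2$. Since $\|S_{i-1}\|\le\|X_i\|$ when $J_i=1$,
$$\Sigma_2\le\sum_i\mathsf E\|X_i\|^2\|S_{i-1}\|^q\le1.$$
Put $h:=r^{1/(2q)}$ and
$$u_i:=\mathsf E_{i-1}\|X_i\|^2I\{\|X_i\|>h\},\qquad v_i:=\mathsf E_{i-1}\|X_i\|^2I\{\|X_i\|\le h\}.$$
Splitting at the level $h$ and using Hölder's inequality, we get
$$\Sigma_1\le h^{q-1}+r^\gamma\Big(\mathsf E\sum_iu_i\|S_{i-1}\|^q\Big)^{1/q}.$$
Here $h^{q-1}=o(r^\gamma)$. So it suffices to bound the last expectation by $H+o(1)$, with $H$ as in (20).

Let $S'$ be the martingale whose differences are the conditionally centered vectors $X_iI\{\|X_i\|\le h\}$, and let $S'':=S-S'$. Then $\mathsf E\|S_k''\|\le2/h$ and $\mathsf E\|S_k''\|^2\le1$. Hence $\mathsf E\|S_k''\|^q\le(2/h)^{2-q}=o(1)$. By Minkowski's inequality and the bound $u_i\le b_i^2$, we may replace $S$ by $S'$.

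Let $\sigma_k:=1-\sum_{i\le k}v_i$, so that $\sum_iu_i\le\sigma_n$. The sequence $(u_i)$ is predictable and $(\|S_k'\|^q)$ is a submartingale. Using this and then (20), we obtain
$$\mathsf E\sum_iu_i\|S_{i-1}'\|^q\le\mathsf E\,\sigma_n\|S_n'\|^q\le H\,\mathsf EU_n,
\qquad U_k:=\sigma_k^{t/2}+\tfrac t2\sigma_k^{q/2}\|S_k'\|^2.$$
The sequence $(\sigma_k)$ is predictable and nonincreasing, and the function $\sigma\mapsto\sigma^{t/2}$ is convex. Therefore
$$\mathsf E_{k-1}U_k\le\sigma_k^{t/2}+\tfrac t2\sigma_k^{q/2}\big(v_k+\|S_{k-1}'\|^2\big)\le U_{k-1}.$$
Thus $\mathsf EU_n\le U_0=1$, as needed.

*(iii)* In a Hilbert space,
$$\|x+y\|^4\le\|x\|^4+4\|x\|^2\langle x,y\rangle+6\|x\|^2\|y\|^2+4\|x\|\|y\|^3+\|y\|^4.$$
Take $x=S_{i-1}$ and $y=X_i$, take expectations, and sum over $i$. By the Cauchy–Schwarz inequality, the excess is at most $6W+4\sqrt{rW}$, where now
$$W:=\sum_i\mathsf E\|S_{i-1}\|^2\|X_i\|^2\le\sum_ib_i^2B_{i-1}^2\le\tfrac12.\qquad∎$$

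**Proof of Corollary 4.** If $\mathfrak X$ is $(2,D)$-smooth, then by homogeneity
$$C_B(\eta)=\sup_{r>0}\big(\Delta^D(r)-\eta r\big).$$
By Theorem 1, $\Delta^D$ is bounded on bounded sets. The assertions now follow from Theorem 3 and the identity
$$\sup_{r>0}(Kr^\gamma-\eta r)=(1-\gamma)K^{1/(1-\gamma)}(\gamma/\eta)^{\gamma/(1-\gamma)}\qquad(K>0).\qquad∎$$
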